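# Sharp Horizon Factors in Instance-Dependent PAC Reinforcement Learning for Deterministic MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

In a deterministic episodic Markov decision process (MDP) with horizon $H$, the number of episodes needed to identify a near-optimal policy at fixed confidence lies between a minimum flow $\Phi$ and roughly $H^2\Phi$. We determine how far each of these bounds can be improved. At risk $\delta$, the largest possible ratio between a valid instance-dependent lower bound and $\Phi$ is $H\log(1/\delta)+H^{3/2}\sqrt{\log(1/\delta)}$, up to logarithmic factors in the size of the MDP. Relative to the stronger change-of-measure lower bound, the largest possible improvement is a factor $\sqrt{1+H/\log(1/\delta)}$. At fixed confidence, the exponent $2$ in the upper bound cannot be lowered, even for exact identification, and every algorithm is nearly a factor $H$ away from instance optimality. Our main tool is a sampling lemma for minimum flows that holds in every layered graph.

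## 1 Introduction

In probably approximately correct (PAC) reinforcement learning, an agent explores an MDP until it can name an $\epsilon$-optimal policy with error probability at most $\delta$. Instance-dependent theory asks how many episodes this takes on each particular MDP. Throughout, $L:=\log(1/\delta)$.

For deterministic transitions, Tirinzoni, Al-Marjani and Kaufmann [1] proved a lower bound of order $\Phi L$, where $\Phi$ is a minimum flow whose demands are inverse squared return gaps. Their algorithm EPRL matches it up to logarithms and a factor $H^2$. They suggest that this factor might be reduced to $H$, through a stronger lower bound or tighter concentration [1, Remark 3].

Later work refined the coefficient of $L$. The change-of-measure bound of [2] is of order $\Psi L$, where $\Psi$ is the value of an optimal design problem and satisfies $\Psi\le 2H\Phi$. For exact identification, Kone and Jamieson [3] obtain optimality as $\delta\to0$. At moderate confidence, design-based algorithms [4, 5, 6] also pay for a union bound over exponentially many policies. These results leave open how much of this cost must be paid on a *fixed* MDP.

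**Contributions.** Let $\mathrm{OPT}(\mathcal M)$ be the infimum of the expected sample complexity on $\mathcal M$ over all PAC algorithms. By definition, it is the best possible instance-dependent lower bound. Our main result is that, up to logarithmic factors and the cost of visiting each state-action-stage triplet once,

$$
\sup_{\mathcal M}\frac{\mathrm{OPT}(\mathcal M)}{\Phi}\asymp HL+H^{3/2}\sqrt L,
\qquad
\sup_{\mathcal M}\frac{\mathrm{OPT}(\mathcal M)}{\Psi}\asymp L+\sqrt{HL}.
\tag{1}
$$

Both rates are attained with two states and two actions (Theorem 1). At fixed confidence, this lower bound exceeds that of [1] by $H^{3/2}$ and that of [2] by $\sqrt H$. The harder direction is that no transition graph allows more (Theorem 3).

The algorithm behind Theorem 3 is correct on every MDP but is tuned to be fast on one. We show that tuning is necessary (Theorem 2). There is a family of MDPs, all with the same optimal policy and comparable gaps, on which every algorithm needs $\widetilde\Omega(H^2\Phi)$ episodes for some member. Yet each member has $\mathrm{OPT}=\widetilde O(H\Phi)$ at fixed confidence. No algorithm and instance-dependent lower bound can therefore be within $H^{1-\alpha}$ of each other on all instances, for any $\alpha>0$.

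## 2 Preliminaries

We use the model of [1]. A deterministic MDP $\mathcal M$ is a known layered directed graph with one source, one sink and a set $\mathcal E$ of $N$ arcs, one for each reachable state-action-stage triplet. We identify a policy with its source-to-sink *path*, a set of $H$ arcs. Every arc lies on a path.

Each visit to arc $e$ gives an independent $\mathcal N(r_e,1)$ reward, with $r\in\mathbb R^{\mathcal E}$ unknown. Other variances follow by rescaling. The return of a path $\pi$ is $r(\pi):=\sum_{e\in\pi}r_e$, and its gap is $\mathrm{gap}(\pi):=\max_{\pi'}r(\pi')-r(\pi)$. The letters $c,C$ denote positive universal constants whose values may change between statements.

**Learning problem.** In each episode, a possibly randomized algorithm chooses a path and observes its $H$ rewards. It stops after $\tau$ episodes and returns a path $\widehat\pi$. It is $(\epsilon,\delta)$-PAC if, for every $r$, it stops almost surely and $\mathbb P(\mathrm{gap}(\widehat\pi)>\epsilon)\le\delta$. When $\epsilon=0$, only vectors $r$ with a unique optimal path are considered. We assume $\delta\le1/8$ and set

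$$
\mathrm{OPT}(\mathcal M):=\inf_{(\epsilon,\delta)\text{-PAC algorithms}}\mathbb E_{\mathcal M}[\tau].
$$

**Minimum flows.** A *flow* $\eta$ is a nonnegative combination of path indicators, and its value $\varphi(\eta)$ is the sum of the coefficients. At most $N$ paths are needed to represent it. For demands $f:\mathcal E\to[0,\infty)$, let $\varphi^\star(f):=\min\{\varphi(\eta):\eta\ge f\}$.

A *cut* is a set of nodes that contains the source, excludes the sink and has no entering arc. Along any path, the nodes of a cut form an initial portion, so the path leaves the cut through exactly one arc. The min-flow-max-cut theorem [1, Appendix B] states that

$$
\varphi^\star(f)=\max_{\text{cuts }\mathcal C}\ \sum_{e\text{ leaving }\mathcal C}f(e).
\tag{2}
$$

In particular, $\varphi^\star$ is monotone, homogeneous and subadditive. Integer demands can be met by playing exactly $\varphi^\star(f)$ paths [1, Appendix B].

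## 3 The Complexity of Fixed and Unknown Instances

**On complexity measures.** The *return gap* of an arc is $\overline\Delta_e:=\min_{\pi\ni e}\mathrm{gap}(\pi)$. If all $\epsilon$-optimal paths use the same arc at stage $h$, let $\overline\Delta^h_{\min}$ be the smallest positive return gap at that stage, with $\min\emptyset=\infty$. Otherwise let it be zero. For an arc $e$ at stage $h$, define

$$
d_e:=\max\{\overline\Delta_e,\overline\Delta^h_{\min},\epsilon\},
\qquad
\Phi:=\varphi^\star(e\mapsto d_e^{-2}).
$$

Theorem 1 of [1] reads $\mathrm{OPT}\ge\frac14\Phi\log(1/(4\delta))$.

Let $\Psi$ be the infimum of $\varphi(\eta)$ over flows $\eta$ and paths $\bar\pi$ such that

$$
\Big(\sum_{e\in\pi\triangle\bar\pi}\frac1{\eta_e}\Big)^{1/2}\le r(\bar\pi)-r(\pi)+\epsilon
\qquad\text{for every path }\pi,
\tag{3}
$$

where $\triangle$ denotes symmetric difference. For deterministic transitions, $2\Psi$ is the coefficient of $L$ in the lower bounds of [2]. Those bounds hold asymptotically for all $\epsilon$, and at finite $\delta$ for $\epsilon=0$.

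**Lemma 1.** *For every deterministic MDP, $\Psi\le2H\Phi$.*

*Proof.* Let $\bar\pi$ be optimal, and suppose that $\pi$ differs from it at stage $h$. Both arcs have return gap at most $\mathrm{gap}(\pi)$. If all $\epsilon$-optimal paths agree at that stage, then the arc of $\pi$ has positive return gap, so $\overline\Delta^h_{\min}\le\mathrm{gap}(\pi)$. Hence $d_e\le\mathrm{gap}(\pi)+\epsilon$ on $\pi\triangle\bar\pi$. This set has at most $2H$ arcs, so any flow with $\eta_e\ge2H/d_e^2$ satisfies (3). ∎

**Lower bounds.** Both of our lower bounds use the following graph $\mathcal G(A,H)$. At the first stage, the agent chooses between a *safe* state and a *wide* state, and it stays there for the remaining $n:=H-1$ stages. The safe state has one action and the wide state has $A$ actions. There is thus a single safe path, and $\varphi^\star(\mathbf 1)=A+1$.

**Theorem 1.** *Let $H\ge2$ and $0\le\epsilon<\Delta$. On $\mathcal G(2,H)$, let $\mathcal M$ have mean $\Delta$ on the first arc of the safe path and mean zero elsewhere. Then $\Phi=3/\Delta^2$ and*

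$$
\mathrm{OPT}(\mathcal M)\ge\frac{nL+n^{3/2}\sqrt L}{192\,\Delta^2}.
$$

*In particular, $\mathrm{OPT}(\mathcal M)\ge c\,\Phi\,(HL+H^{3/2}\sqrt L)$ and $\mathrm{OPT}(\mathcal M)\ge c\,\Psi\,(L+\sqrt{HL})$.*

Before returning the safe path, an algorithm must exclude $2^n$ ways of hiding a better path in the wide state. A mixture of these alternatives is harder to detect than any one of them.

In the second bound, the hard MDP may depend on the algorithm.

**Theorem 2.** *Let $H$ exceed a universal constant, and let $0\le\epsilon<\Delta\le1$. There is a finite family $\mathfrak M$ of MDPs on $\mathcal G(H,H)$ with the following properties.*

1. *In every member, the safe path is the only $\epsilon$-optimal path and all $d_e$ lie in $[\Delta,4\Delta]$. Hence $\Phi=\Theta(H/\Delta^2)$.*
2. *For every $(\epsilon,\delta)$-PAC algorithm, there is a member on which $\tau\ge cH^2\Phi/\log^5H$ with probability at least $1/2$.*
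3. *Every member satisfies $\mathrm{OPT}(\mathcal M)\le CH\Phi L\log^2H$.*

By the second item, no concentration inequality or sampling rule can lower the power of $H$ in the guarantee of EPRL at fixed confidence. Together with the third, it shows that every PAC algorithm satisfies

$$
\max_{\mathcal M\in\mathfrak M}\frac{\mathbb E_{\mathcal M}[\tau]}{\mathrm{OPT}(\mathcal M)}\ge\frac{cH}{L\log^7H}.
$$

This holds even for an algorithm designed for $\mathfrak M$, which has the optimal policy and constant-factor estimates of all gaps built in. The lower bounds are proved in Appendix C, and the third item in Appendix D.4.

## 4 Certification and Segment Sampling

To bound $\mathrm{OPT}(\mathcal M)$ from above, we fix the reward vector $r$ of $\mathcal M$ and test whether the true vector $r+\theta$ is close to it.

The test takes a parameter $\kappa>0$ and a finite indexed family $\mathcal B$ of *blocks*. Each block $s$ is a nonempty set of at most $t$ arcs and has a *cap* $m_s\ge1$. Blocks may overlap. Set

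$$
\ell:=\log(4|\mathcal B|),\qquad \gamma:=\sqrt{t\ell}+\ell,\qquad \|\theta_s\|^2:=\sum_{e\in s}\theta_e^2 .
$$

> **Algorithm 1: Block test**
>
> 1. Draw independent uniform variables $U_s\in(0,1)$. Set $b_s:=\min\{1/U_s,m_s\}$ and $b(e):=\sum_{s\ni e}b_s$.
> 2. Play an integer minimum flow for the demands $n_e:=\lceil8\gamma\kappa\,b(e)\rceil$. Let $Y_e$ be the sum of the first $n_e$ rewards of arc $e$, minus $n_er_e$.
> 3. For each arc with $n_e>0$, simulate an independent Brownian bridge from $0$ to $Y_e$ on $[0,n_e]$. Assign disjoint subintervals of lengths $8\gamma\kappa b_s$ to the blocks $s\ni e$. Let $Y_{s,e}$ be the corresponding increment divided by $\sqrt{8\gamma\kappa b_s}$.
> 4. Accept if $Z_s:=\sum_{e\in s}(Y_{s,e}^2-1)\le2\gamma$ for every block $s$.

Step 3 divides the data of an arc into independent pieces, one for each block that contains it.

**Lemma 2.** *Algorithm 1 plays at most $8\gamma\kappa\,\varphi^\star(b)+\varphi^\star(\mathbf 1)$ episodes. Under $r$, it accepts with probability at least $3/4$. Under $r+\theta$, it accepts with probability at most*

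$$
\exp\Big(-\frac12\sum_{s\in\mathcal B}\big(\kappa\|\theta_s\|^2-1/m_s\big)_+\Big).
$$

**Stopping rule.** We repeat the test alongside an ordinary PAC algorithm, and stop when either of them produces an answer.

**Lemma 3.** *Fix $\mathcal M$ and a path $\bar\pi$. Suppose that for every $x\ge1$ there is a block test for $\mathcal M$ that*

- *uses at most $F(x)$ episodes in expectation, and*
- *accepts with probability at most $\exp(-x)$ whenever $\bar\pi$ is not $\epsilon$-optimal for the true rewards.*

*If $F(kx)\le kF(x)$ for all $k,x\ge1$, then $\mathrm{OPT}(\mathcal M)\le8F(L)$.*

**Sampling rule.** Take paths $P_1,\dots,P_W$, possibly with repetitions, and divide the stages into $R$ nonempty intervals, called *windows*. The *segment* $(i,j)$ is the part of $P_i$ in window $j$. The $WR$ segments will be our blocks.

Short blocks have less noisy statistics, so it helps to use many windows. The difficulty is navigation: segments that receive large budgets in different windows need not lie on a common path. The next lemma shows that suitable caps remove this difficulty in any graph.

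**Lemma 4 (Segment sampling).** *For any paths $P_1,\dots,P_W$ and any $R$ windows, there are caps $m_s\ge1$ on the segments such that:*

1. *every path $Q$ of the graph satisfies $\sum_{s:\,s\cap Q\ne\emptyset}1/m_s\le R$;*
2. *the demands of Algorithm 1 satisfy $\mathbb E[\varphi^\star(b)]\le W\log_2(2W)\,(9+3\log R)$.*

The first property limits the loss that the caps cause in Lemma 2. The second says that all the random budgets can be served at little more than the cost of playing the $W$ paths once.

## 5 Theoretical Guarantees

**Theorem 3.** *Every deterministic MDP satisfies*

$$
\mathrm{OPT}(\mathcal M)\le C\log^3(2N)\;\Psi\,\big(L+\sqrt{HL}\big)+8\varphi^\star(\mathbf 1).
$$

*Consequently, $\mathrm{OPT}(\mathcal M)\le C\log^3(2N)\,\Phi\,\big(HL+H^{3/2}\sqrt L\big)+8\varphi^\star(\mathbf 1)$.*

We can now make (1) precise.

**Corollary 1.** *Let $H\ge2$, $N_0\ge3H$ and $0\le\epsilon<1/2$. Take the suprema in (1) over MDPs with horizon $H$, at most $N_0$ arcs, and $\varphi^\star(\mathbf 1)\le\min\{\Phi,\Psi\}$. Each supremum lies between $c$ and $C\log^3N_0$ times the corresponding right-hand side.*

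*Proof.* The upper bounds follow from Theorem 3. For the lower bounds, use Theorem 1 with $\Delta=1/2$. That MDP has $3H-1$ arcs, $\varphi^\star(\mathbf 1)=3$ and $\Phi=12$. Moreover, (3) forces $\bar\pi$ to be the safe path and $\eta\ge\mathbf 1$, so $\Psi\ge3$. ∎

**Remark 1.** The algorithm of Theorem 3 depends on $\mathcal M$. Since it is PAC on all reward vectors, every instance-dependent lower bound applies to it. The theorem therefore limits all such bounds, whatever their method of proof.

**Proof sketch.** If $\bar\pi$ is not $\epsilon$-optimal under $r+\theta$, then (3) gives a path $Q$ with $\sum_{e\in Q}\eta_e\theta_e^2\ge1/2$. We round $\eta$ to $W$ paths of equal weight $\lambda\approx\Psi/W$ and use windows of length $t\approx1+H/L$. By Lemma 2 and the first part of Lemma 4, taking $\kappa\approx\lambda L$ detects $\theta$ with probability $1-\delta$. By the second part, the cost is about $\sqrt t\,\kappa W\approx\Psi(L+\sqrt{HL})$.

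To prove Lemma 4, we give small caps to sets of segments that no path meets often. Among the remaining segments, every set is met often by some path. Knowing on which side of a cut the median node of that path lies then rules out many positions for the cut. The cuts thus fall into few classes, and a union bound over the classes controls (2). Complete proofs are in Appendices B and D.

## 6 Discussion

**Three exponents.** At fixed confidence, the change-of-measure bound improves on the minimum flow by at most a factor of order $H$. The best possible instance-dependent bound improves on it by up to $H^{3/2}$. Any single algorithm must pay nearly $H^2$ on some instance. Once $L\ge H$, Theorem 3 shows that no lower bound exceeds $\Psi L$ by more than logarithmic factors and the covering cost.

**Improving our results.** We have not optimized the logarithms, and we do not know whether the dependence on $N$ in Corollary 1 is necessary. We determine the largest value of $\mathrm{OPT}/\Psi$, but we do not give a formula for $\mathrm{OPT}$ on each MDP. We make no claim about the running time of the tuned algorithm.

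**Other models.** The lower bounds also apply to algorithms for stochastic MDPs with Gaussian rewards, since those algorithms must be correct on our instances. The upper bounds use both Gaussian rewards and deterministic transitions.

## References

[1] A. Tirinzoni, A. Al-Marjani, E. Kaufmann. Near instance-optimal PAC reinforcement learning for deterministic MDPs. *NeurIPS*, 2022. arXiv:2203.09251.

[2] A. Al-Marjani, A. Tirinzoni, E. Kaufmann. Towards instance-optimality in online PAC reinforcement learning. arXiv:2311.05638, 2023.

[3] C. Kone, K. Jamieson. Optimal posterior sampling for policy identification in tabular Markov decision processes. *AISTATS*, 2026. arXiv:2605.03921.

[4] A. Wagenmaker, K. Jamieson. Instance-dependent near-optimal policy identification in linear MDPs via online experiment design. *NeurIPS*, 2022.

[5] A. Narang, A. Wagenmaker, L. Ratliff, K. Jamieson. Sample complexity reduction via policy difference estimation in tabular reinforcement learning. *NeurIPS*, 2024.

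[6] L. Chen, A. Gupta, J. Li, M. Qiao, R. Wang. Nearly optimal sampling algorithms for combinatorial pure exploration. *COLT*, 2017. arXiv:1706.01081.

[7] O. Goldreich. *Introduction to Property Testing*. Cambridge University Press, 2017.

[8] Yu. Ingster, I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[9] O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 1999.

[10] R. Špalek. A dual polynomial for OR. arXiv:0803.4516, 2008.

[11] R. Shaltiel. Towards proving strong direct product theorems. *Computational Complexity*, 2003.

[12] D. Kleitman, K. Winston. On the number of graphs without 4-cycles. *Discrete Mathematics*, 1982.

[13] J. Noel, A. Scott, B. Sudakov. Supersaturation in posets and applications involving the container method. arXiv:1610.01521, 2016.

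[14] A. Benczúr, D. Karger. Approximating $s$-$t$ minimum cuts in $\widetilde O(n^2)$ time. *STOC*, 1996.

[15] B. Laurent, P. Massart. Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics*, 2000.

# Appendix

## A Additional Related Work

**Combinatorial pure exploration.** The closest work outside reinforcement learning is that of Chen et al. [6], who study best-set identification with one arm pulled per round. They show that every algorithm can lose a factor equal to the logarithm of the number of feasible sets, on instances where a tuned algorithm nearly attains the change-of-measure bound. The idea of building a tuned algorithm from a randomized test and a fallback comes from their work.

Theorem 2 is a separation of the same kind for trajectory feedback. Their hard instances have different answers, whereas ours share a single answer. Theorems 1 and 3 address a different question, namely how far the tuned algorithms themselves can be from the change-of-measure bound.

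**Testing and estimation.** The budgets $1/U_s$ are a form of Levin's work investment strategy [7]. Chi-square tests and random-sign priors are classical in Gaussian signal detection [8]. The proof of Theorem 2 uses moment matching as in [9], with priors supported on perfect squares as in [10]. Its product inequality adapts an argument for decision trees [11].

**Containers and cut sampling.** Lemma 5 follows the container method of Kleitman and Winston [12], which has been used to bound antichains in random subsets of posets [13]. Those applications rely on a supersaturation property of the poset. An arbitrary graph need not have such a property, and we enforce it by lowering caps. This step is analogous to sampling by edge strength in undirected graphs [14].

## B Minimum Flows with Random Demands

Segments are distinguished by their indices, even when they contain the same arcs. For a set $X$ of segments, define

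$$
\omega(X):=\max_{\text{paths }Q}\big|\{s\in X:s\cap Q\ne\emptyset\}\big|.
$$

This function is subadditive and satisfies $\omega(X)\le|X|$. For a cut $\mathcal C$, let $\partial\mathcal C$ be the set of the $W$ segments in which $P_1,\dots,P_W$ leave $\mathcal C$.

**Lemma 5 (Few classes of cuts).** *Let $0<\rho\le1$, and let $\mathcal Y$ be a set of segments such that $\omega(X)\ge\rho|X|$ for all $X\subseteq\mathcal Y$. There are at most $2^{\lceil4\log(R)/\rho\rceil}$ subsets of $\mathcal Y$, each of size at most $4W$, such that for every cut $\mathcal C$ one of them contains $\mathcal Y\cap\partial\mathcal C$.*

*Proof.* For a family $\mathfrak F$ of cuts, let $\mathcal U(\mathfrak F):=\mathcal Y\cap\bigcup_{\mathcal C\in\mathfrak F}\partial\mathcal C$. We claim that if $|\mathcal U(\mathfrak F)|>4W$, then $\mathfrak F$ can be split into two families $\mathfrak F'$, each satisfying

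$$
|\mathcal U(\mathfrak F')|\le(1-\rho/4)\,|\mathcal U(\mathfrak F)|.
\tag{4}
$$

Write $\mathcal U=\mathcal U(\mathfrak F)$. For each $i$, order the segments $(i,j)\in\mathcal U$ by $j$. Call a segment *inner* if it has both a predecessor $s^-$ and a successor $s^+$ in this order. The maps $s\mapsto s^-$ and $s\mapsto s^+$ are injective and take values in $\mathcal U$.

At most $2W$ segments of $\mathcal U$ are not inner, so at least $|\mathcal U|/2$ are. By hypothesis, some path $Q$ meets $q\ge\rho|\mathcal U|/2$ inner segments. For each of them, choose a stage $h_s$ at which it shares an arc with $Q$. Let $h$ be a median of these stages, so that each of the conditions $h_s\le h$ and $h_s\ge h$ holds at least $q/2$ times. Let $v$ be the tail of the arc of $Q$ at stage $h$. We split $\mathfrak F$ according to whether a cut contains $v$.

- Suppose $v\in\mathcal C$, and let $s=(i,j)$ have $h_s\le h$. The tail of the shared arc is $v$ or precedes $v$ on $Q$, so it lies in $\mathcal C$. Hence $P_i$ leaves $\mathcal C$ at stage $h_s$ or later, and $s^-\notin\partial\mathcal C$.
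- Suppose $v\notin\mathcal C$, and let $s=(i,j)$ have $h_s\ge h$. The tail of the shared arc lies outside $\mathcal C$. Hence $P_i$ leaves $\mathcal C$ before stage $h_s$, and $s^+\notin\partial\mathcal C$.

Each subfamily therefore loses at least $q/2\ge\rho|\mathcal U|/4$ segments, which proves (4).

Start from the family of all cuts, for which $|\mathcal U|\le WR$, and split recursively while $|\mathcal U|>4W$. At depth $d$ we have $|\mathcal U|\le WR\exp(-\rho d/4)$, so the depth is at most $\lceil4\log(R)/\rho\rceil$. The sets $\mathcal U$ at the leaves have the required properties. ∎

**Proof of Lemma 4.**

*Choice of the caps.* Let $K:=\max\{1,\lceil\log_2W\rceil\}\le\log_2(2W)$, and let $\mathcal Y_0$ be the set of all segments. For $k=1,\dots,K$, let $X_k$ be a largest subset of $\mathcal Y_{k-1}$ such that

$$
\omega(X_k)\le2^k|X_k|/W.
\tag{5}
$$

The empty set always qualifies. Set $\mathcal Y_k:=\mathcal Y_{k-1}\setminus X_k$, and give cap $2^k$ to the segments of $X_k$. Since $2^K\ge W$, every set satisfies (5) at $k=K$, so every segment receives a cap.

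Subadditivity of $\omega$ and maximality of $X_k$ give

$$
\omega(X)\ge2^k|X|/W\qquad\text{for all }X\subseteq\mathcal Y_k,
\tag{6}
$$

because a set violating (6) could be added to $X_k$.

*First property.* For any path $Q$, inequality (5) yields

$$
\sum_{s:\,s\cap Q\neq\emptyset}\frac1{m_s}\le\sum_{k=1}^K2^{-k}\omega(X_k)\le\sum_{k=1}^K\frac{|X_k|}W=R .
$$

*Second property.* For $1\le k<K$, let

$$
S_k:=\{s:b_s>2^k\}=\{s\in\mathcal Y_k:U_s<2^{-k}\}.
$$

This set contains each element of $\mathcal Y_k$ independently with probability $2^{-k}$. Since $b_s\le2^K$, we have $b_s\le2+\sum_{k=1}^{K-1}2^k\mathbf 1\{s\in S_k\}$. By (2),

$$
\varphi^\star(b)=\max_{\mathcal C}\sum_{s\in\partial\mathcal C}b_s\le2W+\sum_{k=1}^{K-1}2^k\max_{\mathcal C}|S_k\cap\partial\mathcal C|.
\tag{7}
$$

Fix $1\le k<K$, so that $2^k\le W$. By (6), Lemma 5 applies to $\mathcal Y_k$ with $\rho=2^k/W$. Each set $\mathcal U$ that it provides satisfies

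$$
\mathbb E\exp(|S_k\cap\mathcal U|)\le(1+2\cdot2^{-k})^{4W}\le\exp(8W/2^k).
$$

Jensen's inequality gives $\mathbb E\max_i\xi_i\le\log\sum_i\mathbb E\exp(\xi_i)$ for any finite collection of random variables. Therefore

$$
2^k\,\mathbb E\max_{\mathcal C}|S_k\cap\partial\mathcal C|\le(4W\log R+2^k)\log2+8W\le W(9+3\log R).
$$

Substituting in (7) gives $\mathbb E[\varphi^\star(b)]\le KW(9+3\log R)$. ∎

## C Lower Bounds

We draw an independent sequence of rewards for each arc in advance, and let the $k$-th visit reveal the $k$-th term. For a PAC algorithm on $\mathcal G(A,H)$ and an integer $T\ge0$, define

$$
E_T:=\{\tau\le T\text{ and }\widehat\pi\text{ is the safe path}\}.
$$

This event depends only on the algorithm's internal randomness and the first $T$ rewards of each arc, so its probability is continuous in $r$.

If the safe path has gap greater than $\epsilon$, then $\mathbb P(E_T)\le\delta$. This also holds when $\epsilon=0$ and there are several optimal paths, by continuity and the density of reward vectors with a unique optimum.

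### C.1 Proof of Theorem 1

Every path other than the safe one has gap $\Delta>\epsilon$. Hence $d_e=\Delta$ on all arcs, and $\Phi=3/\Delta^2$.

Take a PAC algorithm with $\mathbb E_{\mathcal M}[\tau]<\infty$, and let $T:=\lfloor4\mathbb E_{\mathcal M}[\tau]\rfloor$. Markov's inequality gives $\mathbb P_{\mathcal M}(\tau>T)\le1/4$, so $\mathbb P_{\mathcal M}(E_T)\ge1/2$.

Let $\mu:=2\Delta/n$. Independently at each of the $n$ stages of the wide state, replace the two means by $(\mu,-\mu)$ or $(-\mu,\mu)$ with equal probability. Let $\overline{\mathbb P}$ be the resulting mixture. Every MDP in it has a path of return $2\Delta>\Delta+\epsilon$, so $\overline{\mathbb P}(E_T)\le\delta$.

Restrict both laws to the internal randomness and the first $T$ rewards of each arc, and put $y:=T\mu^2$. The likelihood ratio $d\overline{\mathbb P}/d\mathbb P_{\mathcal M}$ is a product of $n$ factors of the form $\exp(-y)\cosh(\sqrt{2y}\,Z)$, where $Z$ is standard normal under $\mathbb P_{\mathcal M}$. Since $\log\cosh z\ge\max\{0,z^2/2-z^4/12\}$ and $\mathbb E Z^4=3$,

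$$
\mathrm{KL}(\mathbb P_{\mathcal M},\overline{\mathbb P})=n\big(y-\mathbb E\log\cosh(\sqrt{2y}\,Z)\big)\le n\min\{y,y^2\}.
$$

The binary relative entropy satisfies $\mathrm{kl}(p,q)\ge p\log(1/q)-\log2$. Data processing applied to $E_T$, together with $\delta\le1/8$, therefore gives

$$
\mathrm{KL}(\mathbb P_{\mathcal M},\overline{\mathbb P})\ge L/2-\log2\ge L/6 .
$$

It follows that

$$
y\ge\max\Big\{\frac L{6n},\sqrt{\frac L{6n}}\Big\}\ge\frac1{12}\Big(\frac Ln+\sqrt{\frac Ln}\Big).
$$

Finally, $\mathbb E_{\mathcal M}[\tau]\ge T/4=yn^2/(16\Delta^2)$, which proves the bound. The two consequences follow from $n\ge H/2$ and Lemma 1. ∎

### C.2 Proof of Theorem 2, items 1 and 2

**Two priors for one stage.** Let $D:=\lceil\log_2(16H)\rceil$ and $A_0:=\lfloor H/D^2\rfloor$. For large $H$, we have $A_0\ge H/(2D^2)$. Among the $H$ actions of the wide state, fix $D^2$ disjoint *groups* of size $A_0$.

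Let $J\in\{-D,\dots,D\}$ be such that $J+D$ is the sum of $2D$ independent fair bits. The *even prior* and the *odd prior* generate the means of one stage as follows:

1. Draw $J$ conditionally on the corresponding parity.
2. Choose a uniformly random set $I$ of $J^2$ groups.
3. Independently in each group of $I$, give mean $\mu$ to one uniformly chosen action. All other actions have mean zero.

A polynomial in $J$ of degree below $2D$ is a combination of monomials in the bits, each of which omits some bit. It is therefore uncorrelated with $(-1)^J$, and has the same expectation under both priors.

Under the odd prior, $J\ne0$. Under the even prior, $J=0$ with probability

$$
p:=2\binom{2D}D4^{-D}\ge D^{-1/2}.
$$

**Lemma 6.** *Suppose $\beta:=\mu\sqrt{T/A_0}\le1/(6D)$. For any deterministic adaptive strategy making at most $T$ pulls in this stage, the laws of its observations under the two priors are within total variation distance $2^{1-D}$.*

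*Proof.* We may pad the strategy to exactly $T$ pulls. Let $\mathbb P_0$ be the law with all means zero. For a group $g$, define

$$
\Lambda_g:=\frac1{A_0}\sum_{a\in g}\exp(\mu\Sigma_a-T_a\mu^2/2),
$$

where $T_a$ is the number of pulls of $a$ and $\Sigma_a$ is the sum of its rewards. Given $I$, the likelihood ratio with respect to $\mathbb P_0$ is

$$
\prod_{g\in I}\Lambda_g=\sum_{G\subseteq I}\ \prod_{g\in G}(\Lambda_g-1).
$$

For a fixed set $G$ of $j$ groups, $\mathbb P(G\subseteq I\mid J)=\binom{J^2}j/\binom{D^2}j$ is a polynomial in $J$ of degree $2j$. The terms with $j<D$ thus cancel between the two priors, and

$$
\mathrm{TV}\le\sum_{|G|\ge D}\mathbb E_0\prod_{g\in G}|\Lambda_g-1|.
\tag{8}
$$

We claim that each expectation is at most $\beta^{|G|}$. Consider histories $z$ of pulls within a single group, and write $\Lambda(z)$ for the corresponding value of $\Lambda_g$. Define $V(z):=|\Lambda(z)-1|$ when $z$ has length $T$. For shorter histories, define recursively

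$$
V(z):=\max_a\ \mathbb E_{\xi\sim\mathcal N(0,1)}\big[V(z,(a,\xi))\big].
$$

Since $\Lambda$ is a martingale under $\mathbb P_0$, Jensen's inequality gives $V(z)\ge|\Lambda(z)-1|$ for every history.

Now consider the strategy that makes $T$ pulls in this group and attains the maxima above. Let $\mathbb P_a$ be its law when only action $a$ has mean $\mu$. By Pinsker's inequality, convexity of relative entropy and the chain rule,

$$
V(\emptyset)=2\,\mathrm{TV}\Big(\mathbb P_0,\frac1{A_0}\sum_a\mathbb P_a\Big)\le\Big(\frac2{A_0}\sum_a\mathbb E_0[T_a]\frac{\mu^2}2\Big)^{1/2}=\beta .
$$

Return to the original strategy, and let $z_g$ be its current history in group $g$. Each pull changes at most one factor of $\prod_{g\in G}V(z_g)$, and does not increase that factor in conditional expectation under $\mathbb P_0$. The product is therefore a supermartingale. It starts at or below $\beta^{|G|}$ and ends at or above $\prod_{g\in G}|\Lambda_g-1|$, which proves the claim.

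For $j\ge D$, we have $\binom{D^2}j\le(3D^2/j)^j\le(3D)^j$. So (8) gives $\mathrm{TV}\le\sum_{j\ge D}(3D\beta)^j\le2^{1-D}$. ∎

**The family.** Set $\mu:=3\Delta/(np)$, and take $H$ large enough that $np\ge36$. Give the first arc of the safe path mean $n\mu-\Delta$. Give its other arcs, and the arc entering the wide state, mean zero. Draw the $n$ stages of the wide state independently, either all from the even prior or all from the odd prior.

If $Z$ is the number of stages with $J=0$, the best return through the wide state is $(n-Z)\mu$. Under the odd prior, $Z=0$ and the safe path has gap $\Delta>\epsilon$. Under the even prior, $Z$ is binomial with parameters $n$ and $p$.

Let $\mathfrak M$ consist of the MDPs in the support of the even prior with $|Z-np|\le np/3$. By Chebyshev's inequality, $\mathfrak M$ has prior probability at least $1-9/(np)\ge3/4$.

In each member, the safe path beats the best other path by $\mu Z-\Delta\in[\Delta,3\Delta]$. Forcing a particular action in the wide state loses at most a further $\mu\le\Delta$. So every arc outside the safe path has return gap in $[\Delta,4\Delta]$, and every $\overline\Delta^h_{\min}$ lies in the same interval. This proves item 1.

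**The lower bound.** Let $T:=\lfloor A_0/(36D^2\mu^2)\rfloor$, so that Lemma 6 applies. Switch the stages from the even prior to the odd prior one at a time.

At each switch, condition on the algorithm's internal randomness and on the reward sequences of all arcs outside the stage being switched in the wide state. These have the same law before and after the switch, and are independent of that stage. The event $E_T$ is then decided by a deterministic strategy making at most $T$ pulls in that stage. Summing Lemma 6 over the $n$ switches gives

$$
\mathbb P_{\rm even}(E_T)\le\mathbb P_{\rm odd}(E_T)+n2^{1-D}\le\delta+\tfrac18\le\tfrac14 .
$$

On $\mathfrak M$, any answer other than the safe path is an error. Hence

$$
\mathbb P_{\rm even}(\tau\le T,\ \mathcal M\in\mathfrak M)\le\tfrac14+\delta\le\tfrac38 .
$$

Since $\mathfrak M$ has probability at least $3/4$, some member has $\mathbb P_{\mathcal M}(\tau\le T)\le1/2$. On that member, with probability at least $1/2$,

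$$
\tau\ge T+1\ge\frac{A_0n^2p^2}{324D^2\Delta^2}\ge\frac{Hn^2}{648D^5\Delta^2}\ge\frac{cH^2\Phi}{\log^5H}.
$$

This proves item 2. ∎

## D Sample Complexity Bounds

### D.1 Proof of Lemma 2

The bound on the number of episodes follows from $n_e\le8\gamma\kappa b(e)+1$ and the properties of $\varphi^\star$.

Condition on the budgets. Under $r+\theta$, the variables $Y_e\sim\mathcal N(n_e\theta_e,n_e)$ are independent. A Brownian bridge with such an endpoint is a Brownian motion with drift $\theta_e$. The variables $Y_{s,e}$ are therefore independent, with laws $\mathcal N(\sqrt{8\gamma\kappa b_s}\,\theta_e,1)$.

For $\theta=0$, we use the inequality $\mathbb P(\chi^2_k-k\ge2\sqrt{k\ell}+2\ell)\le\exp(-\ell)$ of [15, Lemma 1]. Each block fails with probability at most $1/(4|\mathcal B|)$, so the test accepts with probability at least $3/4$.

For general $\theta$, put $u:=\kappa\|\theta_s\|^2$ and $z:=b_su$. Then $Z_s+|s|$ is noncentral chi-square with $|s|$ degrees of freedom and noncentrality $8\gamma z$. With $\alpha:=1/\gamma\le1/2$,

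$$
\mathbb E[\exp(-\alpha Z_s)\mid b_s]
=(1+2\alpha)^{-|s|/2}\exp\Big(\alpha|s|-\frac{8z}{1+2\alpha}\Big)
\le\exp(t\alpha^2-4z)\le\exp(1-4z).
$$

Markov's inequality gives $\mathbb P(Z_s\le2\gamma\mid b_s)\le\exp(3-4z)$, which is at most $\exp(-z)$ when $z\ge1$. We now average over $b_s$.

- If $u\ge1$, then $z\ge u$, and the block passes with probability at most $\exp(-u)$.
- If $1/m_s\le u<1$, then $z\ge1$ with probability $u$. The block passes with probability at most $1-u/2\le\exp(-u/2)$.
- If $u<1/m_s$, we bound the probability by one.

In every case, the block passes with probability at most $\exp(-\frac12(u-1/m_s)_+)$.

The budgets are independent. Given the budgets, the $Z_s$ are independent and the law of $Z_s$ depends only on $b_s$. The passing probabilities therefore multiply. ∎

### D.2 Proof of Lemma 3

Fix any $(\epsilon,\delta/2)$-PAC algorithm as a fallback. For example, one can cycle through a path cover until time-uniform confidence intervals certify some path.

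Run the tests with $x=2kL$ for $k=1,2,\dots$, each on fresh samples, and alternate their episodes with those of the fallback. Return $\bar\pi$ as soon as a test accepts. If the fallback stops first, return its answer.

This algorithm stops almost surely because the fallback does. Its error probability is at most $\delta/2+\sum_{k\ge1}\delta^{2k}\le\delta$.

On $\mathcal M$, Lemma 2 shows that test $k$ is reached with probability at most $4^{1-k}$. The budgets of that test are independent of this event. Hence

$$
\mathbb E_{\mathcal M}[\tau]\le2\sum_{k\ge1}4^{1-k}F(2kL)\le4F(L)\sum_{k\ge1}k\,4^{1-k}\le8F(L).\qquad∎
$$

### D.3 Proof of Theorem 3

If the graph has a single path, no episode is needed. Otherwise $0<\Psi<\infty$, and we choose $(\eta,\bar\pi)$ satisfying (3) with $\varphi(\eta)\le2\Psi$.

**Construction.** Write $\eta$ as a combination of at most $N$ paths, and let $\lambda:=\varphi(\eta)/N$. Replace each path of weight $w$ by $\lceil w/\lambda\rceil$ copies. This gives paths $P_1,\dots,P_W$ with $W\le2N$ and $\lambda W\le4\Psi$. Each arc $e$ lies on at least $\eta_e/\lambda$ of them.

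Given $x\ge1$, use windows of length $t:=\lceil H/x\rceil$, the last one possibly shorter. Their number satisfies $R\le\min\{H,2x\}$. Run Algorithm 1 on the segments, with the caps of Lemma 4 and $\kappa:=8\lambda x$.

**Correctness.** Suppose $\bar\pi$ is not $\epsilon$-optimal under $r+\theta$. By (3), some path $\pi$ satisfies

$$
\theta(\pi)-\theta(\bar\pi)>r(\bar\pi)-r(\pi)+\epsilon\ge\Big(\sum_{e\in\pi\triangle\bar\pi}\frac1{\eta_e}\Big)^{1/2}.
$$

The Cauchy–Schwarz inequality gives $\sum_{e\in\pi\triangle\bar\pi}\eta_e\theta_e^2\ge1$. So one of the two paths, say $Q$, has $\sum_{e\in Q}\eta_e\theta_e^2\ge1/2$.

Each arc $e\in Q$ lies in at least $\eta_e/\lambda$ segments, all of which meet $Q$. By the first part of Lemma 4,

$$
\sum_{s:\,s\cap Q\ne\emptyset}\Big(\kappa\|\theta_s\|^2-\frac1{m_s}\Big)\ge\frac\kappa{2\lambda}-R\ge2x .
$$

Lemma 2 then bounds the acceptance probability by $\exp(-x)$.

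**Sample complexity.** By Lemmas 2 and 4, the expected number of episodes is at most

$$
64\,x\gamma\,\lambda W\log_2(2W)(9+3\log R)+\varphi^\star(\mathbf 1).
$$

Since $R\le H\le N$, we have $\ell\le\log(8N^2)$. Also $\gamma\le2\ell\sqrt t$ and $x\sqrt t\le x+\sqrt{Hx}$. The expected number of episodes is therefore at most

$$
F(x):=C\log^3(2N)\,\Psi\,(x+\sqrt{Hx})+\varphi^\star(\mathbf 1).
$$

This function satisfies $F(kx)\le kF(x)$, so Lemma 3 gives the first bound. Lemma 1 gives the second. ∎

### D.4 Proof of Theorem 2, item 3

Fix $\mathcal M\in\mathfrak M$ and $x\ge1$. Run Algorithm 1 with one block per arc, all caps equal to $H$, and $\kappa:=8Hx/\Delta^2$. Here $t=1$ and $\gamma\le C\log H$.

Suppose the safe path $\bar\pi$ is not $\epsilon$-optimal under $r+\theta$. Then some path $\pi$ has $\theta(\pi)-\theta(\bar\pi)\ge\Delta$, so $\sum_{e\in\pi\cup\bar\pi}\theta_e^2\ge\Delta^2/(2H)$. Hence

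$$
\sum_{e\in\pi\cup\bar\pi}\big(\kappa\theta_e^2-1/H\big)\ge4x-2\ge2x,
$$

and by Lemma 2 the test accepts with probability at most $\exp(-x)$.

Let $B_h$ be the total budget of the $H$ actions of the wide state at stage $h$. Every budget lies in $[1,H]$, so $\varphi^\star(b)\le H+\max_hB_h$. Each budget has mean $1+\log H$, and $\exp(y)\le1+2y$ on $[0,1]$. By independence,

$$
\mathbb E\exp(B_h/H)\le\exp(2+2\log H).
$$

Jensen's inequality now gives $\mathbb E\max_hB_h\le H(2+3\log H)$.

Since $\Delta\le1$ and $\varphi^\star(\mathbf 1)=H+1$, the test uses at most $F(x):=CH^2x\log^2(H)/\Delta^2$ episodes in expectation. Lemma 3 and $\Phi=\Theta(H/\Delta^2)$ give $\mathrm{OPT}(\mathcal M)\le CH\Phi L\log^2H$. ∎
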